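Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE LIMIT OF THE STEP LENGTH IN GRADIENT PROCESSES DEFINED BY LANCZOS COEFFICIENTS

**1.** Let $A$ be a bounded self-adjoint operator in a real Hilbert space $H$, with spectral bounds $m$ and $M$ $(0<m\le M)$, and let $y^*$ be the solution of

$$Ay=b. \tag{1}$$

G. A. Bessmertnykh $(^{1})$ approximated $y^*$ by moving against the residual $x_k=Ay_k-b$ with the step $2/(\gamma_k+2\mu_k)$ or $1/(\gamma_k+\mu_k)$. Here $\mu_k$ is the Rayleigh quotient of $x_k$, and $\gamma_k$ is that of $Ax_k-\mu_kx_k$. It is remarked in $(^{1})$ that in the first process $\gamma_k\to M$ under restrictions on the spectrum, which are not written out. We ask what happens without any restriction. Do $\gamma_k$ and the step have limits, or do they oscillate, as the step of steepest descent does?

The numbers $\mu_k,\gamma_k$ are the first two diagonal entries of the Lanczos matrix of the residual, and we answer the question for any number of entries. Suppose that the reciprocal of the step is a combination of the first $p$ entries with nonincreasing weights from $(0,1]$, and that the process does not break off. Then the step has a limit, steepest descent being the only exception. The limit is found by minimizing an explicit convex function, and it depends on $y_0$ only through the part of the spectrum present in the residuals. For no $p$ can the bound 1 on the weights be raised.

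**2.** Orthonormalize the sequence $x_k,Ax_k,A^2x_k,\dots$. The resulting vectors satisfy

$$Ae_j=\beta_{j-1}e_{j-1}+a_je_j+\beta_je_{j+1},\qquad \beta_0=0,\quad \beta_j\ge0 .$$

If the orthonormalization stops, the missing vectors and coefficients are set equal to zero. Let $K_j$ be the span of $e_1,\dots,e_j$, $P_j$ the orthogonal projection onto it, and $J_j$ the tridiagonal matrix of $P_jA|_{K_j}$. All these objects depend on $k$, which we write as a second index when necessary. We study the process

$$y_{k+1}=y_k-\frac{x_k}{s_k},\qquad s_k=c_1a_{1k}+\dots+c_pa_{pk}, \tag{2}$$

where

$$1\ge c_1\ge\dots\ge c_p>0. \tag{3}$$

Steepest descent is the case $p=1$, $c_1=1$. The processes of $(^{1})$ have $p=2$, $c_1=1$, and $c_2=1/2$ or $1$. If $\dim K_p<p$ at some step, then $K_p$ is invariant and $y^*$ is obtained exactly from a linear system of order less than $p$. We therefore assume throughout that $\dim K_p=p$ for all $k$.

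Let $\nu_k$ be the spectral measure of $x_k$ and $\Sigma_k$ its support. Since

$$d\nu_{k+1}=(1-\lambda/s_k)^2\,d\nu_k, \tag{4}$$

the support changes only when $s_k$ is one of its isolated points, and that point is then deleted. Put $\Sigma=\bigcap_k\Sigma_k$. We count every limit point of $\Sigma_0$ infinitely many times and every other point of $\Sigma$ once. Counted in this way, $\Sigma$ has at least $p$ points. If $\Sigma_0$ has no isolated points, then $\Sigma=\Sigma_0$. For a matrix with more than $p$ distinct eigenvalues, $\Sigma$ is the whole spectrum for almost every $y_0$ (item 7).

Let $d_1(t)\ge d_2(t)\ge\cdots$ be the distances from a real number $t$ to the points of $\Sigma$, beginning with the farthest. Put $C=c_1+\dots+c_p$ and

$$F(t)=\sum_{j=1}^pc_jd_j(t)^2+(1-C)t^2=t^2+\max_{\xi}\sum_{j=1}^pc_j(\xi_j^2-2t\xi_j). \tag{5}$$

The maximum is over all ordered choices $\xi$ of $p$ points of $\Sigma$, no point being used more often than it is counted. The second expression shows that $F$ is strictly convex and has a unique minimum point $s^*$.

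**Theorem 1.** *Let the weights satisfy (3), and let the process (2) be other than steepest descent. Then*

$$s_k\to s^*,\qquad \|(A-s_k)e_{jk}\|\to d_j(s^*)\quad(j\le p),\qquad \frac{\|y_{k+1}-y^*\|}{\|y_k-y^*\|}\to\frac{d_1(s^*)}{s^*}.$$

For small weights the last limit may exceed 1; the theorem holds whether or not $y_k$ converges.

Steepest descent has to be excluded, since already in the plane it gives $s_{k+1}=m+M-s_k$. Its two-cycle was established by H. Akaike $(^{2})$ for matrices, and by L. Pronzato, H. P. Wynn and A. A. Zhigljavsky $(^{3})$ in Hilbert space. The case $p=1$ of (2) is relaxed steepest descent, which was studied through optimal design theory in $(^{4})$; we claim no novelty for that case. Y.-H. Dai and X. Q. Yang $(^{5})$ proved for matrices that the step $\|x_k\|/\|Ax_k\|$ tends to $2/(m+M)$, and eigenvalues are extracted from their process in $(^{6})$. The methods of $(^{7,8})$ also use Lanczos data, but take reciprocals of individual Ritz values of earlier residuals as steps. We know of no earlier general limit theorem for (2) with $p\ge2$, even for matrices.

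The proof occupies items 3–5.

**3.** Put $w_j=c_j-c_{j+1}\ge0$, with $c_{p+1}=0$, so that $\sum w_j=c_1$ and $s_k=\sum w_j\operatorname{tr}P_jA$. Call $j$ *active* if $w_j>0$. Introduce

$$\Phi_k=\sum_{j=1}^pc_j\|Ae_j\|^2-s_k^2,\qquad T_j(t)=\operatorname{tr}P_j(A-t)^2=\sum_{i\le j}\big[(a_i-t)^2+\beta_{i-1}^2+\beta_i^2\big].$$

Expanding the squares, we obtain for every $t$

$$\sum_jw_jT_{jk}(t)+(1-C)t^2=\Phi_k+(t-s_k)^2. \tag{6}$$

For steepest descent $\Phi_k$ is Akaike's variance, and for $p=1$ it is a multiple of the design criterion of $(^{4})$. The passage from $k$ to $k+1$ is a step of the QR algorithm with shift $s_k$ (see $(^{9})$), and the growth of $T_j(s_k)$ in such a step is classical. We show that this growth outweighs the change of the shift.

**Lemma 1.** *The numbers $\Phi_k$ do not decrease and have a finite limit $\Phi_\infty$. Moreover, $s_{k+1}-s_k\to0$, and for every active $j$*

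$$\beta_{j-1}\beta_j\to0,\qquad \beta_j\beta_{j+1}\to0,\qquad \beta_j(a_j+a_{j+1}-2s_k)\to0. \tag{7}$$

Proof. Write $B=A-s_k$, $P=P_{jk}$, $P'=P_{j,k+1}$, and let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. Since $K_{j,k+1}=BK_{jk}$, we have $BP=P'BP$, and so $\|PBP'\|_2=\|BP\|_2$. Hence

$$T_{j,k+1}(s_k)-T_{jk}(s_k)=\|BP'\|_2^2-\|BP\|_2^2=D_j^2,\qquad D_j=\|(I-P)BP'\|_2 .$$

Applying (6) with $t=s_k$ at the steps $k$ and $k+1$, we get

$$\Phi_{k+1}-\Phi_k=\sum w_jD_j^2-(s_{k+1}-s_k)^2. \tag{8}$$

Next,

$$\operatorname{tr}P'A-\operatorname{tr}PA=\operatorname{tr}P'B-\operatorname{tr}P'BP=\operatorname{tr}\big[P'B(I-P)\cdot(I-P)P'\big].$$

The modulus of this is at most $\sigma_jD_j$, where $\sigma_j=\|(I-P)P'\|_2$. Because $K_{j,k+1}\subset K_{j+1,k}$, the operator $(I-P)P'$ has rank at most one. Thus $\sigma_j$ equals its operator norm, and $\sigma_j\le1$. By Cauchy's inequality,

$$(s_{k+1}-s_k)^2\le\Big(\sum w_j\sigma_j^2\Big)\Big(\sum w_jD_j^2\Big). \tag{9}$$

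We claim that $\sum w_j\sigma_j^2\le1-\kappa$, with $\kappa>0$ independent of $k$. This is clear if $c_1<1$. If $c_1=1$, then $p\ge2$. Let $i$ be the last index with $c_i=1$; it is active. The number $s_k\ge\operatorname{tr}J_i+c_{i+1}m$ exceeds the largest eigenvalue of $J_i$ by at least $c_2m$, while $\|B\|\le pM$. So for $v\in K_i$

$$\|P_iBv\|\ge c_2m\|v\|\ge\frac{c_2m}{pM}\|Bv\|.$$

Therefore $\sigma_i^2\le1-(c_2m/pM)^2$, which proves the claim.

By (8) and (9), $\Phi_{k+1}-\Phi_k\ge\kappa\sum w_jD_j^2$. As $\Phi_k$ is bounded, $D_j\to0$ for active $j$, and $s_{k+1}-s_k\to0$. Finally, the operator $(I-P)B^2P=(I-P)BP'BP$ has norm at most $D_j\|B\|$, and the three quantities in (7) are entries of its matrix. ∎

**4.** If the spectrum is continuous, Lemma 1 does not yet prevent $s_k$ from drifting slowly back and forth. We now exclude this.

Call $\omega_k=(a_1,\dots,a_{p+1},\beta_1,\dots,\beta_{p+1})$ the *state* at step $k$. A *limit state* is a limit of $\omega_k$ along indices tending to infinity. The quantities $s,\Phi,T_j,J_n$ are continuous functions of the state, and (6) holds for limit states with $\Phi=\Phi_\infty$. By (7), for every limit state and every active $j$,

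$$\text{either}\quad\beta_j=0,\qquad\text{or}\quad\beta_{j-1}=\beta_{j+1}=0\ \text{ and }\ a_j+a_{j+1}=2s. \tag{10}$$

The next lemma says that an eigenvalue of $J_n$ cannot be exchanged for one lying closer to the shifts.

**Lemma 2.** *Let $n\le p+1$ and $\dim K_n=n$ for all $k$. Let $k_r\le l_r$, $\omega_{k_r}\to\omega$, $\omega_{l_r}\to\omega'$, and $\beta_n(\omega)=\beta_n(\omega')=0$. Denote by $N(z)$ and $N'(z)$ the multiplicities of $z$ as an eigenvalue of $J_n(\omega)$ and $J_n(\omega')$. Suppose that for some $\varepsilon>0$ and all large $r$*

$$|z-s_i|\ge|z'-s_i|+\varepsilon\qquad(k_r\le i<l_r).$$

*Then the inequalities $N'(z)<N(z)$ and $N'(z')>N(z')$ cannot both hold.*

Proof. Suppose that both hold. Take disjoint closed intervals $Z,Z'$ centred at $z,z'$, of length at most $\min(\varepsilon,1)$, containing no other eigenvalues of the two matrices. Let $h_i(k,Z)$ be the minimum of $\int_Zq^2d\nu_k$ over monic polynomials $q$ of degree $i$ with all zeros in $Z$, and define $h_i(k,Z')$ likewise. These numbers do not increase with $i$.

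Let $k=k_r$, and let $\pi$ be the characteristic polynomial of $J_n(\omega_k)$. Let $h^*>0$ be the minimum of $\int q^2d\nu_k$ over all monic $q$ of degree $n-1$. The three-term recurrence gives $\int\pi^2d\nu_k=\beta_n^2h^*$. For large $r$, exactly $N(z')$ zeros of $\pi$ lie in $Z'$, and the others stay away from $Z'$. Hence

$$h_{N(z')}(k,Z')\le\text{const}\cdot\beta_n^2h^* .$$

Now replace the factor of $\pi$ whose $N(z)$ zeros tend to $z$ by the extremal polynomial for $h_{N(z)-1}(k,Z)$. This produces a monic polynomial $q$ of degree $n-1$. The removed factor is bounded away from zero outside $Z$, so $|q|\le\text{const}\cdot|\pi|$ on $[m,M]\setminus Z$. Consequently

$$h^*\le\text{const}\cdot\big(h_{N(z)-1}(k,Z)+\beta_n^2h^*\big).$$

The constants do not depend on $r$, and $\beta_n\to0$. So for large $r$

$$h_{N(z')}(k_r,Z')<h_{N(z)-1}(k_r,Z). \tag{11}$$

The same argument at $l_r$, with $z$ and $z'$ interchanged, gives the middle inequality in

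$$h_{N(z)-1}(l_r,Z)\le h_{N'(z)}(l_r,Z)<h_{N'(z')-1}(l_r,Z')\le h_{N(z')}(l_r,Z'). \tag{12}$$

By (4), $d\nu_{l_r}=W\,d\nu_{k_r}$, where $\min_ZW\ge\max_{Z'}W$. Thus (11) implies $h_{N(z')}(l_r,Z')\le h_{N(z)-1}(l_r,Z)$, contrary to (12). ∎

**Lemma 3.** *The sequence $s_k$ converges.*

Proof. Suppose it does not. Put $s=\liminf s_k$ and take $k_r\to\infty$ with $s_{k_r}\to s$. For small $u>0$, let $l(r,u)$ be the first index $l\ge k_r$ with $s_l\ge s+u$. By Lemma 1, $s_{l(r,u)}\to s+u$.

Let $u$ run through a sequence decreasing to zero. After passing to subsequences in $r$ and then in $u$, we may assume the following: $\omega_{l(r,u)}\to\omega^u$ for each $u$; $\omega^u\to\omega^0$; and for each active $j$ the numbers $\beta_j(\omega^u)$ are either all zero (case I) or all positive (case II). Then $s(\omega^u)=s+u$ and $s(\omega^0)=s$.

In case II the second alternative of (10) holds for all $\omega^u$, and hence for $\omega^0$. In that case also $\dim K_{j+1}=j+1$ for all $k$, since this dimension cannot increase with $k$.

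If $v_r\to0$ slowly enough, then $\omega_{l(r,v_r)}\to\omega^0$. For fixed $u$ and large $r$ we have $l(r,v_r)\le l(r,u)$, and

$$s_i\in[s-u,s+u]\qquad\big(l(r,v_r)\le i<l(r,u)\big).$$

So Lemma 2 applies to the pair $\omega^0,\omega^u$, with $n=j$ in case I and $n=j\pm1$ in case II.

For such an $n$, let $z_i$ and $z_i^u$ be the ordered eigenvalues of $J_n(\omega^0)$ and $J_n(\omega^u)$. Put $t=s+u$ and $f(\lambda)=(\lambda-t)^2$. We claim that for small $u$

$$f(z_i^u)\ge f(z_i)\ \ \text{if } z_i\ne s,\qquad f(z_i^u)\ge f(z_i)-u^2\ \ \text{if } z_i=s. \tag{13}$$

The second inequality merely says that $f(z_i^u)\ge0$. Recall that $z_i^u\to z_i$. If the first inequality failed for a small $u$, then $z_i^u$ would lie strictly between $z_i$ and $[s-u,s+u]$. It would be a new eigenvalue, while the multiplicity of $z_i$ would have dropped. Lemma 2 forbids this.

Denote by $N_n$ and $N_n^u$ the measures counting the $z_i$ and the $z_i^u$. For each active $j$ we construct a positive measure $\rho_j$ of mass $j$ on $[m,M]$ such that

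$$T_j(\tau;\omega^0)=\int(\lambda-\tau)^2d\rho_j\ \ \text{for all }\tau,\qquad T_j(t;\omega^u)\ge T_j(t;\omega^0)-u^2\rho_j(\{s\}). \tag{14}$$

In case I take $\rho_j=N_j$ and use (13).

In case II, $J_{j+1}$ is the direct sum of $J_{j-1}$ and a block of order two. The eigenvalues of this block are $s\pm\ell$ for $\omega^0$ and $t\pm\ell_u$ for $\omega^u$, where $\ell_u\to\ell\ge0$. The spectral measure of the first basis vector of the block of $\omega^0$ has the form $\theta\delta_{s+\ell}+(1-\theta)\delta_{s-\ell}$. Let $\chi$ be a function equal to $\theta$, $1/2$ and $1-\theta$ near those eigenvalues of $J_{j+1}(\omega^0)$ which are, respectively, greater than, equal to and less than $s$. Put

$$\rho_j=(1-\chi)N_{j-1}+\chi N_{j+1}=N_{j-1}+\theta\delta_{s+\ell}+(1-\theta)\delta_{s-\ell}.$$

The first relation in (14) then holds. For small $u$ we have $\chi(t+\ell_u)+\chi(t-\ell_u)=1$ and $f(t\pm\ell_u)=\ell_u^2$, so

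$$T_j(t;\omega^u)=\int f\,dN^u_{j-1}+\ell_u^2=\int(1-\chi)f\,dN^u_{j-1}+\int\chi f\,dN^u_{j+1}.$$

Applying (13) term by term, we obtain the second relation in (14).

Put $\rho=\sum w_j\rho_j$. By (6), the expression $\sum w_jT_j(t)+(1-C)t^2$ equals $\Phi_\infty$ at $\omega^u$ and $\Phi_\infty+u^2$ at $\omega^0$. Hence (14) gives $\rho(\{s\})\ge1$. On the other hand, comparing coefficients in (6) and (14), we find

$$\int d\rho=C,\qquad\int\lambda\,d\rho=s,\qquad\int\lambda^2d\rho-s^2=\Phi_\infty .$$

Since $m>0$, the second equality and $\rho(\{s\})\ge1$ force $\rho=\delta_s$. Thus $C=1$ and $\Phi_\infty=0$. But if $C=1$, then $p\ge2$, and (6) gives

$$\Phi_\infty\ge\Phi_0=\sum c_j\|(A-s_0)e_{j0}\|^2\ge c_1\beta_{10}^2>0 .$$

This contradiction proves the lemma. ∎

**5.** It remains to identify the limit. The following lemma is a form of the power method. It uses only (4), and not the rule by which $s_k$ is chosen.

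**Lemma 4.** *If $s_k\to s$, then for $j\le p$ and every $t$*

$$\limsup_kT_{jk}(t)\le\sum_{i\le j}d_i(t)^2,\qquad\lim_kT_{jk}(s)=\sum_{i\le j}d_i(s)^2 .$$

Proof. Let $\Pi_k$ be the probability measure on $[m,M]^j$ proportional to $\prod_{i<l}(\xi_i-\xi_l)^2\,d\nu_k(\xi_1)\cdots d\nu_k(\xi_j)$. Writing the Vandermonde determinant in terms of the orthonormal polynomials of $\nu_k$ gives the classical formula (see, e.g., $(^{10})$)

$$T_{jk}(t)=\int\sum_{i\le j}(\xi_i-t)^2\,d\Pi_k .$$

The support $S_k$ of $\Pi_k$ consists of the $j$-tuples from $\Sigma_k$ in which no isolated point is repeated. These compact sets decrease to the set $S$ of all choices of $j$ points of $\Sigma$. Every weak limit of the $\Pi_k$ is therefore carried by $S$. For a tuple in $S$, the $i$-th largest distance from $t$ is at most $d_i(t)$. This proves the first assertion.

Put $g(\xi)=\prod|\xi_i-s|$ and $G=\max_Sg=d_1(s)\cdots d_j(s)$. Suppose first that $G>0$, and let $0<2\varepsilon<G$. The open set $U=\{g>G-\varepsilon\}$ meets $S$, so $\Pi_k(U)>0$ for all $k$. By (4), $\Pi_{k+1}$ is proportional to $\prod(\xi_i-s_k)^2\,\Pi_k$, and this factor tends uniformly to $g^2$. Hence the ratio $\Pi_k\{g\le G-2\varepsilon\}/\Pi_k(U)$ eventually decreases geometrically. Every weak limit is thus carried by the tuples of $S$ with $g=G$. Their distances from $s$ are exactly $d_1(s),\dots,d_j(s)$, and the second assertion follows.

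If $G=0$, let $n<j$ be the number of positive $d_i(s)$. Then use the inequality $T_j\ge T_n$ (with $T_0=0$), the case already treated, and the first assertion. ∎

Let now $s=\lim s_k$. By (6) and Lemma 4,

$$\Phi_\infty+(t-s)^2\le F(t)$$

for all $t$, with equality at $t=s$. Hence $s=s^*$. Further,

$$\|(A-s_k)e_{jk}\|^2=T_{jk}(s_k)-T_{j-1,k}(s_k)\to d_j(s^*)^2 .$$

The spectral measures $\lambda^{-2}d\nu_k$ of the errors $y_k-y^*$ also satisfy (4) and have the supports $\Sigma_k$. Lemma 4 with $j=1$, applied to them, gives the limit of the ratio of the errors. This completes the proof of Theorem 1.

**6.** Suppose, for example, that $m$ and $M$ are both limit points of $\Sigma_0$. Then $d_j(t)=\max(t-m,M-t)$ for all $j$, and

$$s^*=\operatorname{med}\{Cm,\ (m+M)/2,\ CM\},$$

where med denotes the middle one of three numbers. So every process of Theorem 1 with $2Cm\le m+M\le2CM$ finds the optimal constant step $2/(m+M)$ by itself.

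We turn to the direct generalization of the processes of $(^{1})$, with no assumption on the spectrum. Let $\lambda_1\le\dots\le\lambda_p$ be the lowest points of $\Sigma$, counted as in item 2. Put $\Lambda=\max\Sigma$ and $L=\lambda_1+\dots+\lambda_{p-1}$.

**Theorem 2.** *Let $p\ge2$, $c_1=\dots=c_{p-1}=1$ and $c_p=c\in[1/2,1]$. Then*

$$s^*=\operatorname{med}\Big\{L+c\lambda_p,\ \frac{\lambda_p+\Lambda}2,\ L+c\Lambda\Big\},$$

$$a_{jk}\to\lambda_j\quad(j<p),\qquad a_{pk}\to\frac{s^*-L}{c},\qquad\frac{\|y_{k+1}-y^*\|}{\|y_k-y^*\|}\to1-\frac{\lambda_1}{s^*}.$$

*If $s^*=(\lambda_p+\Lambda)/2$, then in addition*

$$s_k-\|(A-s_k)e_{pk}\|\to\lambda_p,\qquad s_k+\|(A-s_k)e_{pk}\|\to\Lambda .$$

Proof. Denote the median by $t$. Since $L+c\Lambda>(\lambda_{p-1}+\Lambda)/2$, we have $t\ge(\lambda_{p-1}+\Lambda)/2$. Therefore

$$d_j(t)=t-\lambda_j\quad(j<p),\qquad d_p(t)=\max(t-\lambda_p,\Lambda-t).$$

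We can write $t=L+c\,[\theta\Lambda+(1-\theta)\lambda_p]$ with $0\le\theta\le1$, taking $\theta=0$ if $t>(\lambda_p+\Lambda)/2$ and $\theta=1$ if $t<(\lambda_p+\Lambda)/2$. In (5), average the choices $(\lambda_1,\dots,\lambda_{p-1},\Lambda)$ and $(\lambda_1,\dots,\lambda_p)$ with weights $\theta$ and $1-\theta$. This gives $F(\tau)\ge(\tau-t)^2+\text{const}$, with equality at $\tau=t$. Hence $t=s^*$. By Theorem 1, only the limits of the $a_{jk}$ remain to be found.

Take a limit state, and let $z_1\le\dots\le z_p$ be the eigenvalues of its matrix $J_p$. By the minimax principle, the $i$-th eigenvalue of $J_p(\omega_k)$ is at least the $i$-th lowest point of $\Sigma_k$. Passing to the limit, we get $z_i\ge\lambda_i$. Since $c\ge1/2$,

$$2t\ge\operatorname{tr}J_{p-1}+\operatorname{tr}J_p\ge m+z_{p-1}+z_p .$$

So for $t'=t-m/2$ we have $t'-z_1\ge\dots\ge t'-z_{p-1}\ge|t'-z_p|$. For $j<p$, the number $T_j(t')$ is the sum of the first $j$ diagonal entries of $(J_p-t')^2$. It is at most the sum of the $j$ largest eigenvalues of that matrix:

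$$T_j(t')\le\sum_{i\le j}(t'-z_i)^2\le\sum_{i\le j}(t'-\lambda_i)^2 .$$

Subtracting the equality $T_j(t)=\sum_{i\le j}(t-\lambda_i)^2$ of Lemma 4, we obtain $a_1+\dots+a_j\le\lambda_1+\dots+\lambda_j$. The opposite inequality follows from $a_1+\dots+a_j\ge z_1+\dots+z_j$. Thus $a_j=\lambda_j$ for $j<p$ in every limit state, and the limit of $a_{pk}$ is determined by (2). ∎

Let us write this out for the processes of $(^{1})$, assuming that $\Sigma$ is the whole spectrum. Then $\lambda_1=m$, $\Lambda=M$, and $\lambda_2$ is the lower bound of the spectrum with the point $m$ removed. The relation $\mu_k\to m$ is known: it is deduced in $(^{1})$ from B. P. Pugachev's analysis of the eigenvalue methods of M. A. Krasnosel'skii $(^{11})$. For $\gamma_k$ we obtain

$$\gamma_k\to\operatorname{med}\{\lambda_2,\ \lambda_2+M-2m,\ M\}\qquad\text{for the step }\frac2{\gamma_k+2\mu_k},$$

$$\gamma_k\to\max\Big\{\lambda_2,\ \frac{\lambda_2+M}2-m\Big\}\qquad\text{for the step }\frac1{\gamma_k+\mu_k}.$$

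In the first process, therefore, $\gamma_k\to M$ if and only if $\lambda_2\ge2m$ or $\lambda_2=M$. This is the exact form of the restriction mentioned in $(^{1})$. In the second process $\gamma_k\to M$ only if the spectrum consists of two points. However, when $M\ge\lambda_2+2m$, the last assertion of Theorem 2 shows that this process yields all three numbers $m$, $\lambda_2$, $M$, with no additional applications of $A$.

If $m$ is not isolated and $M\ge(1+2c)m$, the ratio of successive errors in either process tends to $(M-m)/(M+m)$. This is smaller than the asymptotic bounds $M/(M+2m)$ and $M/(M+m)$ given in $(^{1})$.

**7.** Let $A$ be a matrix with more than $p$ distinct eigenvalues, and let the weights be positive and nonincreasing, but not necessarily bounded by 1. Regard $s=s(x)$ as a rational function of the residual. It is not constant: if $x$ has a nonzero component in every eigenspace, then $s(A^nx)$ and $s(A^{-n}x)$ have different limits. So the set $E$ of those $x$ for which some such component vanishes, or $s(x)$ is an eigenvalue, has measure zero.

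Outside $E$ the map $R(x)=x-Ax/s(x)$ has finite fibres. Indeed, $R(x)=x'$ implies $x=t(t-A)^{-1}x'$, where $t$ is a root of $s\big((t-A)^{-1}x'\big)=t$. The left side of this equation is a bounded rational function of $t$, so there are finitely many roots. Hence the Jacobian of $R$ is not identically zero, and preimages of null sets under $R$ are null. In particular, almost every orbit avoids $E$, and $\Sigma$ is then the whole spectrum, as stated in item 2.

The second process of $(^{1})$ turns out to lie exactly on the boundary of convergence of the steps. For $p=1$ the loss of stability described in the next theorem is known (see $(^{3})$, Remark 3).

**Theorem 3.** *For every $p\ge1$ and $c>1$ there is a positive-definite matrix of order $p+1$ for which the numbers $s_k$ of the process (2) with $c_1=\dots=c_p=c$ have no limit, for almost every $y_0$.*

Proof. Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_{p+1})$, where $0<\lambda_1<\dots<\lambda_p<\lambda_{p+1}=1$ and $cp\lambda_p<1/2$. Consider an orbit avoiding $E$. The coordinates of the unit normal to the hyperplane $K_p$ are proportional to $\big[x^{(i)}\prod_{l\ne i}(\lambda_i-\lambda_l)\big]^{-1}$, where $x^{(i)}$ are the coordinates of the residual. Their squares $\eta_i$ are positive, have sum 1, and satisfy

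$$s=c\Big(\operatorname{tr}A-\sum\lambda_i\eta_i\Big),\qquad\eta_{i,k+1}=\text{const}\cdot\frac{\eta_{ik}}{(\lambda_i-s_k)^2}. \tag{15}$$

Suppose that $s_k\to s$, and put $\bar s=(1+\lambda_p)/2$. If $s<\bar s$, then $\eta_{p+1}\to0$, whence $s\ge c>\bar s$. If $s>\bar s$, then $\eta_{p+1}\to1$, whence $s\le cp\lambda_p<\bar s$. So $s=\bar s$. It follows that $\eta_i\to0$ for $i<p$ and $\eta_p\to\theta$, where

$$c\big(\lambda_1+\dots+\lambda_p+\theta(1-\lambda_p)\big)=\bar s .$$

The orbit of (15) thus converges to this fixed point.

In the coordinates $\eta_1,\dots,\eta_p$ the Jacobian matrix at the fixed point is triangular, with diagonal entries

$$\Big(\frac{\bar s-\lambda_p}{\bar s-\lambda_i}\Big)^2\in(0,1)\quad(i<p),\qquad1-8c\,\theta(1-\theta).$$

The last entry is found by differentiating the relation

$$\log\frac{\eta_{p,k+1}}{\eta_{p+1,k+1}}=\log\frac{\eta_{pk}}{\eta_{p+1,k}}+2\log\frac{1-s_k}{s_k-\lambda_p}$$

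along the edge $\eta_p+\eta_{p+1}=1$. As $\lambda_p\to0$, we have $\theta\to1/(2c)$, and this entry tends to $2/c-3<-1$. Choose $\lambda_p$ so small that it is less than $-1$.

The fixed point is then hyperbolic with one unstable direction. By the stable manifold theorem $(^{12})$, every orbit converging to it eventually lies on a fixed submanifold of codimension one. The map $x\mapsto\eta$ is a submersion, and preimages of null sets under $R$ are null. Hence such orbits start from a set of measure zero. ∎
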